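# A Minimax Theorem for Vector-Valued Multifunctions Beyond Proper Quasiconvexity

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We prove a minimax theorem for two multifunctions $F\le G$, defined on a product of compact convex sets, with values in a Banach space ordered by a solid cone with a bounded base. It extends Minimax theorem II of Georgiev and Tanaka [G-T, Theorem 3.3], which compares an efficient minimax value of $F$ with an efficient maximin value of $G$ under separate one-sided semicontinuity.

Their theorem assumes proper quasiconvexity, which fails even for the linear map $x\mapsto(x,-x)$. We show that ordinary cone quasiconvexity suffices if the closed sets of outcomes attainable against a fixed strategy, with free disposal, are convex. In $\mathbb R^n$ with the coordinate order it is enough that these sets have no notches (Definition 2.3). The theorem therefore covers cone concave-convex pairs of multifunctions. It also gives a Sion type theorem with efficient values for finitely many semistrictly quasiconcave-quasiconvex criteria. In $\mathbb R^n$ we prove a converse: from the sections of any closed free disposal set that is bounded above and has a notch, one can build a counterexample.

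Vector minimax theorems go back to Nieuwenhuis [N], Ferro [F] and Tanaka [T]. For later set-valued versions, including versions with several maps, see [L-A-L], [Z-C-L], [L], [W], [Pa]. To our knowledge, the earlier results use weakly efficient points in an inner operation, or assume proper quasiconvexity or a domination or transfer condition, or obtain a saddle point of a single map. Here all four operations refer to efficient points. We use no saddle point, and no strictly positive linear scalarization needs to be quasiconcave. Instead we construct continuous replies that secure increasing, nearly efficient outcomes. The argument combines Browder's selection and coincidence method [Br] with the idea of securing a payoff on a neighbourhood, familiar from Reny [R].

## 2 Nearly efficient continuous replies

Let $Y\ne\{0\}$ be a Banach space and $C\subset Y$ a closed convex cone, and fix $e\in\operatorname{int}C$. We assume that $C$ is *strongly pointed*, which we take to mean that it has a bounded base. Equivalently, there is $\ell\in Y^*$ with
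$$\ell(c)\ge\|c\|\qquad\forall c\in C. \tag{1}$$
We write $u\le v$ if $v-u\in C$, and $u\ll v$ if $v-u\in\operatorname{int}C$. If $Y=\mathbb R^n$ and $C=\mathbb R^n_+$, we take $e=(1,\dots,1)$, $\ell(z)=\sum z_i$ and $\|z\|=\sum|z_i|$. In that case $e_i$ are the unit vectors and $e_I=\sum_{i\in I}e_i$.

As in [G-T], $\sup S$ and $\inf S$ are the sets of maximal and of minimal points of the closure $\overline S$. A set $S$ is *bounded with respect to* $C$ if $(a+C)\cap S$ is bounded for every $a\in S$. Phelps' lemma [Ph] says that a closed set $S$ with this property satisfies $S\subset\sup S-C$. By (1), the lemma applies to every closed set that is *bounded above*, that is, contained in some $te-C$.

All multifunctions have nonempty values. Compact subsets of topological vector spaces are regular, hence normal, so Urysohn's lemma, Tietze's theorem and partitions of unity are available on them. Let $X$ be a nonempty convex subset of a topological vector space.

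**Definition 2.1** *A multifunction $\Phi:X\to2^Y$ is $C$-quasiconcave if $\{x:z\in\Phi(x)-C\}$ is convex for each $z\in Y$. It is type-(iii) $C$-properly quasiconcave if, whenever $x$ lies on a segment $[x_1,x_2]\subset X$, the inclusion $\Phi(x_i)\subset\Phi(x)-C$ holds for $i=1$ or for $i=2$.*

**Definition 2.2** *A multifunction $\Phi$ from a topological space to $Y$ is $C$-lower semicontinuous if, for every point $y_0$, every $z\in\Phi(y_0)$ and every open $V\ni0$, the set $\Phi(y)$ meets $z+V+C$ for all $y$ near $y_0$.*

**Definition 2.3** *Let $D=D-C$ be closed. A vector $c\in C$ is improving at $z\in D$ if $z+tc\in D$ for some $t>0$. The set $D$ is notch-free if at each of its points the improving vectors form a convex set.*

Convex sets $D$ are notch-free, while $\{e_1,e_2\}-\mathbb R^2_+$ has a notch at $0$. For $C=\mathbb R^n_+$ the definition says exactly that, at each point of $D$,
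$$e_J\text{ is improving, where } J=\{j: e_j\text{ is improving}\}. \tag{2}$$

**Definition 2.4** *A family of multifunctions $\Phi:X\to2^Y$ is admissible if one of the following three conditions is satisfied by all of its members:*

- (a) *$\Phi$ is type-(iii) $C$-properly quasiconcave;*
- (b) *$\Phi$ is $C$-quasiconcave and $\overline{\Phi(X)-C}$ is convex;*
- (c) *$Y=\mathbb R^n$, $C=\mathbb R^n_+$, $\Phi$ is $C$-quasiconcave and $\overline{\Phi(X)-C}$ is notch-free.*

The next two lemmas are needed only in case (c). The first is related to the contractibility theorems for efficient frontiers of convex sets [Pe] and of simply shaded sets [B-P], [Be]. Definition 2.3 is modelled on the latter notion, for which see also [D-H-S].

A *complex* is a simplicial complex with vertices in $\{1,\dots,n\}$. Its realization $|N|$ lies in $\operatorname{co}\{e_1,\dots,e_n\}$. Contractible spaces are nonempty by convention.

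**Lemma 2.5** *Let $D=D-\mathbb R^n_+$ be closed and notch-free, let $u\in D$ and $u\ll v$, and suppose that the box $[u,v]$ contains no maximal point of $D$. For $w\in Q:=D\cap[u,v]$, let $w^I$ be obtained from $w$ by replacing $w_i$ with $v_i$ for $i\in I$. Then the complex*
$$N(w)=\{I\neq\emptyset: w^I\in D\}$$
*is contractible for every $w\in Q$.*

**Proof.** Suppose not. Among the noncontractible complexes $N(w)$ choose one, $N=N(w_0)$, with the fewest faces. The complex $N(w)$ decreases as $w$ increases. Hence
$$\{w\in Q:w\ge w_0,\ N(w)=N\}=\{w\in Q:w\ge w_0,\ w^I\in D\ \ \forall I\in N\},$$
and this set is compact. Let $w$ maximize $\ell$ on it. If $w_i=v_i$ for some $i$, then $N$ is a cone with apex $i$, which is impossible. So $w\ll v$.

For $I\in N\cup\{\emptyset\}$, let $J(I)$ be the set of $j$ such that $e_j$ is improving at $w^I$. Since $w$ is not maximal in $D$, we have $J(\emptyset)\neq\emptyset$. By (2) there is $t>0$ with $w+te\le v$ and
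$$w^I+te_{J(I)}\in D\qquad\forall I\in N\cup\{\emptyset\}.$$

Let $\emptyset\ne L\subset J(\emptyset)$. Then $w+te_L\in Q$ and $(w+te_L)^I=w^I+te_{L\setminus I}$. Therefore
$$N(w+te_L)=\{I\in N:L\subset I\cup J(I)\}=\bigcap_{j\in L}N(w+te_j).$$
By the choice of $w$ this is a proper subcomplex of $N$. By the choice of $N$ it is contractible.

If $j\in I\in N$, then $w+te_j\le w^I$, so $j\in J(\emptyset)$ and $I\in N(w+te_j)$. Thus the complexes $N(w+te_j)$, $j\in J(\emptyset)$, cover $N$, and all their intersections are contractible. A complex with such a cover is contractible, by the nerve theorem [Bj, Theorem 10.6]. This is a contradiction. ■

The second lemma is an elementary relative of Uspenskij's selection theorem [U]. Since only finitely many values occur, it needs no dimension hypothesis on the domain.

**Lemma 2.6** *Let $Z$ be a normal space and let $N(y)$, $y\in Z$, be contractible complexes such that $\{y:I\in N(y)\}$ is open for every $I$. Then there is a continuous $\omega:Z\to\mathbb R^n$ with $\omega(y)\in|N(y)|$ for all $y$.*

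**Proof.** List the distinct complexes that occur as $N_1,\dots,N_m$, with nondecreasing numbers of faces. We construct open sets $V_1,\dots,V_m$ such that:

1. $N_k\subset N(y)$ for $y\in\overline{V_k}$;
2. $N(y)=N_k$ implies $y\in V_1\cup\dots\cup V_k$;
3. if $j<k$ and $\overline{V_j}\cap\overline{V_k}\neq\emptyset$, then $N_j\subset N_k$.

Suppose that the $V_j$ with $j<k$ are given. The set $\{y:N(y)\subset N_k\}\setminus\bigcup_{j<k}V_j$ is closed, and $N(y)=N_k$ on it by property 2. By property 1 it lies in the open set
$$\{y:N_k\subset N(y)\}\setminus\bigcup\{\overline{V_j}:j<k,\ N_j\not\subset N_k\}.$$
By normality it has an open neighbourhood $V_k$ whose closure lies in this open set. Properties 1–3 then hold for $k$.

Now define $\omega$ successively on $\overline{V_1},\dots,\overline{V_m}$ so that $\omega(\overline{V_k})\subset|N_k|$. At step $k$, the part of $\overline{V_k}$ already treated is closed, and it is mapped into $|N_k|$ by property 3. A compact contractible polyhedron in $\mathbb R^n$ is a retract of $\mathbb R^n$, so Tietze's theorem gives the extension to $\overline{V_k}$. By properties 1 and 2, the resulting map is the required selection. ■

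For the rest of this section, $K$ is a nonempty compact subset of a topological vector space, and $F:X\times K\to2^Y$ satisfies the following hypothesis.

**(H)** The family $\{F(\cdot,y)\}_{y\in K}$ is admissible, each $F(x,\cdot)$ is $C$-lower semicontinuous, and each $F(X,y):=\bigcup_{x\in X}F(x,y)$ is bounded above.

Put
$$A=\bigcup_{y\in K}\sup F(X,y),\qquad \Omega(y)=F(X,y)-\operatorname{int}C.$$
It follows directly from Definition 2.2 that
$$\{(y,z):z\in F(x,y)-\operatorname{int}C\}\text{ is open in }K\times Y\text{ for every }x\in X. \tag{3}$$
So $\Omega$ has an open graph. Also $\Omega(y)-C=\Omega(y)$ and, by Phelps' lemma,
$$\Omega(y)=\overline{F(X,y)-C}-\operatorname{int}C=\sup F(X,y)-\operatorname{int}C. \tag{4}$$

Call a map *barycentric* if it has the form $y\mapsto\sum\lambda_i(y)x_i$, where $(\lambda_i)$ is a finite continuous partition of unity on $K$. We use Browder's observation [Br] that a multifunction $\Gamma$ on $K$ with nonempty convex values and open fibres $\{y:x\in\Gamma(y)\}$ has a barycentric selection.

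**Lemma 2.7** *Assume (H), with case (b) or (c). Let $s$ be a continuous selection of $\Omega$ and let $\varepsilon>0$. Then $\Omega$ has a continuous selection $s'$ such that for every $y\in K$ there is $z\in Y$ with*
$$s(y)\le z\le s'(y),\qquad d(z,A)<\varepsilon.$$

**Proof.** Put $\delta=\varepsilon/2$ in case (b) and $\delta=\varepsilon/(3n)$ in case (c). Let $\sigma$ be any continuous selection of $\Omega$, and let $Z\subset K$ be a nonempty closed set on which $d(\sigma(y),A)\ge\varepsilon$. We first find a continuous $w:K\to C$ with
$$\ell(w(y))\ge\delta,\qquad\sigma(y)+w(y)\in\Omega(y)\qquad\forall y\in Z. \tag{5}$$

In case (b), put $\Gamma(y)=\{c\in C:\ell(c)\ge\delta,\ \sigma(y)+c\in\Omega(y)\}$ for $y\in Z$, and $\Gamma(y)=C$ otherwise. The values are convex by (4), and the fibres are open. If $y\in Z$, then (4) gives $m\in\sup F(X,y)$ with $\sigma(y)\ll m$. Since $\|m-\sigma(y)\|\ge\varepsilon$, it follows from (1) and (4) that $(m-\sigma(y))/2\in\Gamma(y)$. A barycentric selection of $\Gamma$ satisfies (5).

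In case (c), put
$$N(y)=\{I\neq\emptyset:\sigma(y)+\delta e_I\in\Omega(y)\},\qquad y\in Z.$$
Fix $y\in Z$ and let $D=\overline{F(X,y)-C}$. As $F(X,y)\subset\mathbb R^n$ is bounded above, $D=\overline{F(X,y)}-C$. Hence the maximal points of $D$ belong to $A$.

Choose $\eta\in(0,\delta]$ so small that $u=\sigma(y)+\eta e$ satisfies $u+\delta e_I\in\Omega(y)$ for all $I\in N(y)\cup\{\emptyset\}$. By (4),
$$N(y)=\{I\ne\emptyset:u+\delta e_I\in D\}.$$
Every point of $[u,u+\delta e]$ is at distance at most $2n\delta<\varepsilon$ from $\sigma(y)$, so this box misses $A$. By Lemma 2.5, $N(y)$ is contractible.

Since $\Omega$ has an open graph, Lemma 2.6 gives a continuous selection $\omega$ of $|N(\cdot)|$ on $Z$. For each $y\in Z$ we have $\ell(\omega(y))=1$ and $\omega(y)\le e_I$ for some $I\in N(y)$. So any continuous extension $w:K\to\mathbb R^n_+$ of $\delta\omega$ satisfies (5).

In either case, the set $W=\{y:\sigma(y)+w(y)\in\Omega(y)\}$ is open and contains $Z$. Take a continuous $\theta:K\to[0,1]$ equal to $1$ on $Z$ and to $0$ outside $W$. Then $\sigma+\theta w\ge\sigma$ is a continuous selection of $\Omega$, and it raises $\ell$ by at least $\delta$ on $Z$.

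Now start from $s_0=s$. Given $s_0\le\dots\le s_k$, put
$$Z_k=\{y\in K:d(s_j(y),A)\ge\varepsilon\ \text{ for }j=0,\dots,k\}.$$
If $Z_k\neq\emptyset$, obtain $s_{k+1}$ by the construction above with $\sigma=s_k$ and $Z=Z_k$. If the process never stops, the decreasing closed sets $Z_k$ have a common point $y$. Then $\ell(s_k(y))\to\infty$, although $\Omega(y)$ is bounded above. Hence some $Z_k$ is empty, and $s'=s_k$ has the required property. ■

**Definition 2.8** *A plan for $F$ is a finite set $P$ of pairs $(a,U)$, together with a barycentric map $p:K\to X$, such that:*

- *in each pair, $U\subset K$ is nonempty and closed, and $a\in\Omega(y)$ for all $y\in U$;*
- *for every $y\in K$ there is $(a,U)\in P$ with $a\in F(p(y),y)-C$.*

**Proposition 2.9** *Assume (H). Then there are plans $(P_k,p_k)$, $k\ge1$, such that:*

- (i) *$d(a,A)<1/k$ for every $(a,U)\in P_k$;*
- (ii) *every $(a',U')\in P_{k+1}$ has a designated parent $(a,U)\in P_k$, with $a\le a'$ and $U'\subset U$.*

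*If $(a_k,U_k)\in P_k$ is the parent of $(a_{k+1},U_{k+1})$ for every $k$, then $a_k$ converges to a point of $\overline A$.*

**Proof.** The open sets $\{y:-te\in\Omega(y)\}$ increase with $t$ and cover $K$, so one of them equals $K$. For this $t$ put $s_0\equiv-te$ and $P_0=\{(-(t+1)e,K)\}$. We construct $P_k$ so that the interiors of its sets $U$, relative to $K$, cover $K$.

*Case (a).* For $y\in K$ choose $(a,U)\in P_{k-1}$ with $y\in\operatorname{int}U$. By (4), $a\ll m$ for some $m\in\sup F(X,y)$. For small $\eta>0$, the point $a'=m-\eta e$ satisfies
$$a\le a',\qquad d(a',A)<1/k,\qquad a'\in\Omega(y).$$
By (3) there are $x'\in X$ and a closed neighbourhood $U'\subset U$ of $y$ such that $a'\in F(x',y')-\operatorname{int}C$ for all $y'\in U'$.

Select finitely many of these triples $(a_i',U_i',x_i')$ so that the sets $\operatorname{int}U'_i$ cover $K$. Let $P_k$ consist of the pairs $(a'_i,U'_i)$. Let $p_k=\sum\lambda_ix_i'$, where $(\lambda_i)$ is a partition of unity subordinate to this cover. By proper quasiconcavity and induction on the number of points, for each $y$ there is $i$ with $\lambda_i(y)>0$ and $F(x_i',y)\subset F(p_k(y),y)-C$. So $(P_k,p_k)$ is a plan.

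*Cases (b) and (c).* We also construct continuous selections $s_k$ of $\Omega$ such that $a\ll s_k(y)$ whenever $(a,U)\in P_k$ and $y\in U$. This holds for $k=0$. Obtain $s_k$ from $s_{k-1}$ by Lemma 2.7 with $\varepsilon=1/k$.

For $y\in K$ choose $(a,U)\in P_{k-1}$ with $y\in\operatorname{int}U$. There is $z$ with $a\ll z\le s_k(y)$ and $d(z,A)<1/k$. For small $\eta>0$, the point $a'=z-\eta e$ satisfies $a\le a'$ and $d(a',A)<1/k$. Moreover, $a'\ll s_k$ on a closed neighbourhood $U'\subset U$ of $y$. Form $P_k$ from a finite subcover as before.

The set
$$\Gamma(y)=\{x:s_k(y)\in F(x,y)-\operatorname{int}C\}=\bigcup_{\eta>0}\{x:s_k(y)+\eta e\in F(x,y)-C\}$$
is nonempty, and it is convex as a nested union of convex sets. The fibres of $\Gamma$ are open by (3). A barycentric selection $p_k$ of $\Gamma$ makes $(P_k,p_k)$ a plan.

For the last assertion, take $y\in\bigcap_kU_k$. All $a_k$ lie in $\Omega(y)$, so the increasing sequence $\ell(a_k)$ is bounded. By (1), $\|a_m-a_k\|\le\ell(a_m)-\ell(a_k)$ for $m\ge k$. Thus $(a_k)$ converges, and its limit lies in $\overline A$ by (i). ■

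## 3 Minimax theorems

For $F,G:X\times K\to2^Y$ we write
$$A=\bigcup_{y\in K}\sup\bigcup_{x\in X}F(x,y),\qquad B=\bigcup_{x\in X}\inf\bigcup_{y\in K}G(x,y).$$

**Theorem 3.1 (Minimax theorem).** *Let $X$ and $K$ be nonempty compact convex subsets of topological vector spaces, and let $Y$ and $C$ be as in Section 2. Let $F,G:X\times K\to2^Y$ satisfy:*

- (i) *the families $\{F(\cdot,y)\}_{y\in K}$ and $\{-G(x,\cdot)\}_{x\in X}$ are admissible, not necessarily under the same case of Definition 2.4;*
- (ii) *all $F(x,\cdot)$ and all $-G(\cdot,y)$ are $C$-lower semicontinuous;*
- (iii) *$F(x,y)-G(x,y)\subset-C$ on $X\times K$.*

*Then there are $a\in\overline A$ and $b\in\overline B$ with $a\le b$. If, in addition, $\overline A$ is bounded with respect to $-C$ and $\overline B$ is bounded with respect to $C$, then there are*
$$z_1\in\sup\bigcup_{x\in X}\inf\bigcup_{y\in K}G(x,y),\qquad z_2\in\inf\bigcup_{y\in K}\sup\bigcup_{x\in X}F(x,y)$$
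*with $z_1-z_2\in C$.*

Theorem 3.3 of [G-T] is the case in which both families satisfy (a). We read its boundedness hypothesis as one on the closures, to which Phelps' lemma is applied.

Our proof is independent of [G-T] in that case too. The argument there uses proper quasiconcavity of $(x,y)\mapsto F(x,\tilde y)-G(\tilde x,y)$, and this does not follow from the hypotheses, as $F=x^2$ and $G=2-y^2$ on $[0,1]^2$ show.

We deduce Theorem 3.1 from a result that assumes no order relation between $F$ and $G$. In particular, it applies to $F=G$ when the values are not singletons.

**Theorem 3.2** *Let $X$, $K$, $Y$, $C$ be as in Theorem 3.1, and assume (i) and (ii). Suppose that each $F(X,y)$ and each $-G(x,K)$ is bounded above. Then there are $a\in\overline A$ and $b\in\overline B$ such that for every $\varepsilon>0$ some $(x,y)\in X\times K$ satisfies*
$$a-\varepsilon e\in F(x,y)-C,\qquad b+\varepsilon e\in G(x,y)+C.$$

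**Proof.** Let $(P_k,p_k)$ be the plans for $F$ given by Proposition 2.9. Apply the same proposition to $-G$ with the variables interchanged, and change signs. This gives finite sets $Q_k$ of pairs $(b,V)$ and continuous maps $q_k:X\to K$ with the following properties:

- for every $x$ there is $(b,V)\in Q_k$ with $b\in G(x,q_k(x))+C$;
- the vector $b$ decreases from parent to child;
- along an infinite chain of parents and children, the vectors $b$ converge to a point of $\overline B$.

Call $(a,U)\in P_k$ and $(b,V)\in Q_k$ *linked* if some $(x,y)$ satisfies $a\in F(x,y)-C$ and $b\in G(x,y)+C$.

Linked pairs exist for every $k$. Indeed, write $p_k=\pi\circ\lambda$, where $\lambda$ maps $K$ continuously into a finite-dimensional simplex $\Delta$ and $\pi:\Delta\to X$ is affine. By Brouwer's theorem, $\lambda\circ q_k\circ\pi$ has a fixed point $\xi$. For $x=\pi(\xi)$ and $y=q_k(x)$ we have $x=p_k(y)$, and this point $(x,y)$ links an element of $P_k$ to an element of $Q_k$.

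The parents of linked elements are linked, and each $P_k\times Q_k$ is finite. By König's lemma there are chains $(a_k,U_k)$ and $(b_k,V_k)$ of parents and children that are linked for every $k$. Then $a_k\to a\in\overline A$ and $b_k\to b\in\overline B$. Given $\varepsilon>0$, we have $a-\varepsilon e\le a_k$ and $b_k\le b+\varepsilon e$ for large $k$, which proves the theorem. ■

**Proof of Theorem 3.1.** Fix $y\in K$. By (ii), the sets $\{x:te\in G(x,y)+\operatorname{int}C\}$ are open. They increase with $t$ and cover $X$, so one of them equals $X$. For this $t$, (iii) gives $F(X,y)\subset te-C$. In the same way, compactness of $K$ shows that each $-G(x,K)$ is bounded above.

Take $a$ and $b$ from Theorem 3.2. By (iii), $a-\varepsilon e\le b+\varepsilon e$ for every $\varepsilon>0$, so $a\le b$. Under the additional hypothesis, Phelps' lemma gives $z_2\in\inf A$ and $z_1\in\sup B$ with $z_2\le a\le b\le z_1$. ■

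With only one compact set we obtain a slightly weaker conclusion. For real-valued functions it is the two-function inequality $\inf_y\sup_xF\le\sup_x\inf_yG$ (compare [S]).

**Theorem 3.3** *In Theorem 3.1, replace compactness of $X$ by the assumption that each $F(X,y)$ is bounded above. Then (i)–(iii) imply $\overline A\cap\overline{B-C}\neq\emptyset$.*

**Proof.** As above, each $-G(x,K)$ is bounded above. Take the plans $(P_k,p_k)$ for $F$, fix $k$, and write $p_k=\pi\circ\lambda$ as before. Apply Proposition 2.9 to $-G$ with the compact parameter set $\pi(\Delta)$. For every $m$, the fixed point argument with the $m$-th plan for $-G$, together with (iii), gives $(a,U)\in P_k$ and $b\ge a$ with $d(b,B)<1/m$.

Since $P_k$ is finite, some $(a,U)\in P_k$ has $a\in\overline{B-C}$. This property passes to parents. König's lemma and the last assertion of Proposition 2.9 complete the proof. ■

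We now identify some familiar classes that satisfy (b) or (c).

- A multifunction $\Phi$ is *$C$-concave* if $\lambda\Phi(x_1)+(1-\lambda)\Phi(x_2)\subset\Phi(\lambda x_1+(1-\lambda)x_2)-C$ for all $x_1,x_2$ and $\lambda\in[0,1]$.
- A function $f$ is *naturally quasiconcave* [T] if $f(x)\in\operatorname{co}\{f(x_1),f(x_2)\}+C$ whenever $x\in[x_1,x_2]$.
- A real function $f$ is *semistrictly quasiconcave* if it is quasiconcave and $f(x_1)<f(x_2)$ implies $f>f(x_1)$ on the open segment $(x_1,x_2)$.

Facts like the following are well known in vector optimization (compare [T], [D-H-S]). We include the short proofs.

**Lemma 3.4**

1. *A $C$-concave multifunction satisfies (b).*
2. *If $f:X\to Y$ is naturally quasiconcave and $-f$ is $C$-lower semicontinuous, then $f$ satisfies (b).*
3. *If $X$ is compact and $f:X\to\mathbb R^n$ has upper semicontinuous, semistrictly quasiconcave components, then $f$ satisfies (c).*

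**Proof.** In all three cases $C$-quasiconcavity is immediate. In case 1, so is the convexity of $\Phi(X)-C$.

In case 2, put $z_\nu=(1-\nu)f(x_1)+\nu f(x_2)$ and fix $\mu\in[0,1]$. Consider the set of $x\in[x_1,x_2]$ with $f(x)\ge z_\nu$ for some $\nu\in[0,\mu]$, and the corresponding set for $\nu\in[\mu,1]$. These sets are nonempty and cover the segment, and they are closed by semicontinuity. So they have a common point $x$. Since $f(x)-C$ is convex, $f(x)\ge z_\mu$. Hence $f(X)-C$ is convex.

In case 3, $D=f(X)-C$ is closed by compactness and upper semicontinuity. Let $c,c'$ be improving at $z\in D$, so that $z+tc\le f(x_1)$ and $z+tc'\le f(x_2)$ for some $t>0$ and $x_1,x_2\in X$. At the midpoint $x$ of $[x_1,x_2]$ we have $f(x)\ge z$. By semistrict quasiconcavity, $f_i(x)>z_i$ whenever $c_i+c_i'>0$. So $c+c'$ is improving at $z$. ■

Thus Theorem 3.1 holds for every pair satisfying (ii) and (iii) in which all $F(\cdot,y)$ and all $-G(x,\cdot)$ are $C$-concave. We also obtain a vector counterpart of Sion's theorem [Si].

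**Corollary 3.5** *Let $X$ and $K$ be as in Theorem 3.1, let $C=\mathbb R^n_+$, and let $f:X\times K\to\mathbb R^n$ be bounded. Suppose that all functions $f_i(\cdot,y)$ and $-f_i(x,\cdot)$ are upper semicontinuous and semistrictly quasiconcave. Then there are $z_1\in\sup\bigcup_x\inf f(x,K)$ and $z_2\in\inf\bigcup_y\sup f(X,y)$ with $z_2\le z_1$.*

## 4 Sharpness of the convexity conditions

In this section $Y=\mathbb R^n$ and $C=\mathbb R^n_+$. We first show that cone quasiconcavity alone is not enough in Theorem 3.1, and that the word "semistrictly" cannot be deleted from Corollary 3.5.

**Example 4.1** On $X\times K=[-1,1]\times[0,1]$ let $F=G=f$, where
$$f(x,y)=\big(\max\{x,0\}\,\mathbf 1_{\{y>0\}},\ \max\{-x,0\}\,\mathbf 1_{\{y<1\}}\big).$$
The components are monotone in each variable, continuous in $x$ and lower semicontinuous in $y$. The family $\{-f(x,\cdot)\}$ even satisfies (a). However, $A=\{(1,0),(0,1)\}$ and $B=\{(0,0)\}$, so the conclusion fails.

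Every notch leads to a counterexample. For $z\in D$ and $I\subset\{1,\dots,n\}$, define the *section*
$$D(z,I)=\{d\in D:d\ge z,\ d_i=z_i\text{ for }i\notin I\}.$$

**Theorem 4.2 (Converse).** *Let $D=D-\mathbb R^n_+$ be nonempty, closed and bounded above. The following are equivalent:*

1. *$D$ is notch-free.*
2. *There are $a\in\overline A$ and $b\in\overline B$ with $a\le b$ whenever $X$ and $K$ are nonempty compact convex sets and $F,G$ have the following properties: (ii) and (iii) of Theorem 3.1 hold, the family $\{-G(x,\cdot)\}$ is admissible, each $F(\cdot,y)$ is $C$-quasiconcave, and each $F(X,y)$ is a section of $D$.*

**Proof.** Assume 1. By Theorem 3.1 it suffices to show that the closed set $D'=D(z,I)-C$ is notch-free. We have $u\in D'$ if and only if $u\vee z\in D(z,I)$, where $\vee$ is the coordinatewise maximum.

Let $u\in D'$, let $J$ be the set of $j$ for which $e_j$ is improving for $D'$ at $u$, and put $J'=\{j\in J:u_j\ge z_j\}$. Then $J'\subset I$, and each $e_j$ with $j\in J'$ is improving for $D$ at $u\vee z$. For small $t>0$, (2) gives
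$$(u+te_J)\vee z=(u\vee z)+te_{J'}\in D(z,I).$$
So $D'$ satisfies (2).

Conversely, suppose that (2) fails at some point of $D$. After a translation, this point is $0$. Choose a minimal subset $I$ of the set $J$ in (2) such that $e_I$ is not improving at $0$. Then:

- $|I|\ge2$;
- every $d\in D(0,I)$ has $d_i=0$ for some $i\in I$;
- there is $t>0$ with $te_L\in D$ for all proper subsets $L$ of $I$.

Take $M>0$ with $D\subset Me-C$. Let $X=K=\operatorname{co}\{e_i:i\in I\}$, and put
$$L(x,y)=\{i\in I:x_i=0,\ y_i>0\},$$
$$F(x,y)=D(0,L(x,y)),\qquad G(x,y)=\{Me_{L(x,y)}\}.$$
Condition (iii) is clear. We have $L(x,y')\supset L(x,y)$ for $y'$ near $y$, and $L(x',y)\subset L(x,y)$ for $x'$ near $x$. This gives (ii).

The relation $u\in F(x,y)-C$ means that $u\vee0\in D$ and $\operatorname{supp}(u\vee0)\subset L(x,y)$. For fixed $u$ and $y$, the set of such $x$ is empty or a face of $X$. So $F(\cdot,y)$ is $C$-quasiconcave. If $d\in D(0,\operatorname{supp}y)$, choose $i\in I$ with $d_i=0$; then $d\in F(e_i,y)$. Hence $F(X,y)=D(0,\operatorname{supp}y)$ is a section of $D$.

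Similarly, $\{y:Me_{L(x,y)}\le u\}$ is empty or a face of $K$. Since $G(x,x)=\{0\}$, we have $G(x,K)+C=C$. Therefore $\{-G(x,\cdot)\}$ satisfies (b), and $B=\{0\}$.

It remains to show that $\overline A$ misses $-C$. Let $a$ be maximal in $D(0,\operatorname{supp}y)$, and suppose that $\max_ia_i<t$. Take $L=\operatorname{supp}a$ if $a\ne0$, and otherwise let $L$ be any one-point subset of $\operatorname{supp}y$. Then $L$ is a proper subset of $I$. So $te_L\in D(0,\operatorname{supp}y)$, while $te_L\ge a$ and $te_L\neq a$, a contradiction. Thus $\max_ia_i\ge t$ on $\overline A$, and statement 2 fails. ■

We do not know whether "convex" can be replaced by "notch-free" in (b) for general cones.

## REFERENCES

[Be] J. Benoist, *Contractibility of efficient frontier of simply shaded sets*, J. Global Optim. 25 (2003), 321–335.

[B-P] J. Benoist, N. Popovici, *Contractibility of the efficient frontier of three-dimensional simply-shaded sets*, J. Optim. Theory Appl. 111 (2001), 81–116.

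[Bj] A. Björner, *Topological methods*, in: Handbook of Combinatorics, Elsevier, 1995, 1819–1872.

[Br] F. E. Browder, *The fixed point theory of multi-valued mappings in topological vector spaces*, Math. Ann. 177 (1968), 283–301.

[D-H-S] A. Daniilidis, N. Hadjisavvas, S. Schaible, *Connectedness of the efficient set for three-objective quasiconcave maximization problems*, J. Optim. Theory Appl. 93 (1997), 517–524.

[F] F. Ferro, *A minimax theorem for vector-valued functions*, J. Optim. Theory Appl. 60 (1989), 19–31.

[G-T] P. Gr. Georgiev, T. Tanaka, *Minimax theorems for vector-valued multifunctions*, RIMS Kôkyûroku, Kyoto University.

[L] Y.-C. Lin, *The hierarchical minimax theorems*, Taiwanese J. Math. 18 (2014), 451–462.

[L-A-L] Y.-C. Lin, Q. H. Ansari, H.-C. Lai, *Minimax theorems for set-valued mappings under cone-convexities*, Abstr. Appl. Anal. 2012, Article ID 310818.

[N] J. W. Nieuwenhuis, *Some minimax theorems in vector-valued functions*, J. Optim. Theory Appl. 40 (1983), 463–475.

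[Pa] M. Patriche, *Minimax theorems for set-valued maps without continuity assumptions*, arXiv:1304.0339.

[Pe] B. Peleg, *Topological properties of the efficient point set*, Proc. Amer. Math. Soc. 35 (1972), 531–536.

[Ph] R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, Lecture Notes in Math. 1364, Springer.

[R] P. J. Reny, *On the existence of pure and mixed strategy Nash equilibria in discontinuous games*, Econometrica 67 (1999), 1029–1056.

[S] S. Simons, *Two-function minimax theorems and variational inequalities for functions on compact and noncompact sets, with some comments on fixed-point theorems*, Proc. Sympos. Pure Math. 45 (1986), Part 2, 377–392.

[Si] M. Sion, *On general minimax theorems*, Pacific J. Math. 8 (1958), 171–176.

[T] T. Tanaka, *Generalized quasiconvexities, cone saddle points, and minimax theorem for vector-valued functions*, J. Optim. Theory Appl. 81 (1994), 355–377.

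[U] V. V. Uspenskij, *A selection theorem for C-spaces*, Topology Appl. 85 (1998), 351–374.

[W] H. Wang, *Generalized hierarchical minimax theorems for set-valued mappings*, J. Inequal. Appl. 2016, Article 103.

[Z-C-L] Q. Zhang, C. Cheng, X. Li, *Generalized minimax theorems for two set-valued mappings*, J. Ind. Manag. Optim. 9 (2013), 1–12.
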